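\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\dx}{x_{\dd}}
\newcommand{\va}{\vc{\alpha}}
\newcommand{\vd}{\vc{\delta}}
\newcommand{\vb}{\vc{b}}
\newcommand{\cc}{\vc{c}}
\newcommand{\vp}{\vc{p}}
\newcommand{\vq}{\vc{q}}
\newcommand{\vs}{\vc{s}}
\newcommand{\vu}{\vc{u}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vz}{\vc{z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
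\newcommand{\Com}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Critical Forgetting Rate of Sampled-Data Filtered-$x$ Algorithm]
{\Large Critical Forgetting Rate of the Sampled-Data Filtered-$x$ Algorithm at Small Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sampled-data filtered-$x$ algorithm of Nagahara, Hamaguchi and Yamamoto
moves the filter coefficients along the sum of all past gradients.
We ask how fast this sum must be forgotten for the closed loop to be stable.
Let $\mu$ be the step size and $1-\kappa\mu$ the forgetting factor.
For bounded, persistently exciting noise built from tones and random signals
with exponentially fading memory, we find the critical value $\kappa_*$ for
mean-square stability as $\mu\to0$, and the residual noise power for
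$\kappa>\kappa_*$. Successive regressors are not assumed independent.
Without forgetting and for small $\mu$, white noise makes the loop unstable
for every exponentially stable secondary path, while a tone gives a stable loop
if a sampled-data group delay is below $-1$ sample.
For linearly filtered i.i.d.\ noise and $N$ taps, the critical effective step
size $1/\kappa_*$ lies, as $N\to\infty$, between $1.443\ldots$ and $2$ times
$(N\|S\|_\infty)^{-1}$, where $S$ is the aliased spectrum of the filtered noise.
Both constants are attained.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
An \emph{active noise control} system measures a noise upstream, passes it
through an adaptive digital filter, and plays the result from a loudspeaker so as
to cancel the noise downstream~\cite{EllNel93}. The filter is usually tuned by the
\emph{filtered-$x$ algorithm}~\cite{Mor80}, which correlates the residual error
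$e$ with a copy $u$ of the noise filtered by the secondary path.
Since this path is acoustic, $e$ is a continuous-time signal.
Nagahara, Hamaguchi and Yamamoto~\cite{NHY} used
\emph{lifting}~\cite{Yam94} to include its intersample behavior in the design.
For $N$ taps and sampling period $h$, they proposed the update
\[
 \va[n+1]=\va[n]+\mu\vd[n],\qquad
 \delta_k[n]=\int_0^{nh}e(t)u(t-kh)\,\dd t,\quad k=0,\ldots,N-1.
\]

This update has an unusual feature: the integral starts at time $0$, so that
no gradient is ever forgotten. The convergence proof of
\cite[Theorem~8]{NHY} treats $\vd[n]$ as if the whole past error had been
produced by the present coefficients $\va[n]$. The measured error, however,
was produced by the past coefficients. The physical loop therefore
contains two integrators, and it behaves as a system of oscillators with
randomly varying stiffness. It is natural to ask whether this loop is
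stable and, if not, how much it must forget.

With a forgetting factor, the update is a filtered-x algorithm with momentum.
Several lines of work are related to it. Without momentum, step-size bounds for
the delayed and filtered-$x$ LMS (least mean square) algorithms are given in
\cite{LonLinPro89,Bja95,YanGuoYan20}, under statistical approximations that
decouple the coefficients from the signals. Butterweck's wave
theory~\cite{But03} relates the step-size limit of a long LMS filter to the peak
of the input spectrum. With momentum, Jin, Zheng and Guo~\cite{JinZheGuo26} prove
stability for general dependent regressors. Their condition is sufficient,
requires momentum near zero, and involves no secondary path.
Andreyev et al.~\cite{And26} give the exact mean-square boundary in the scalar
case and a leading-order condition in higher dimension, for independent samples
and no delay. G\"urb\"uzbalaban et al.~\cite{Gur26} treat a fixed delay with exact
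gradients. They find that at unit momentum the extrapolation must exceed the
delay, which is a time-invariant counterpart of our condition for tones.
To our knowledge, no sharp boundary has been proved when momentum near one, a
secondary path and the dependence created by a tapped delay line occur together.

Weakly and randomly excited oscillators have long been studied by
\emph{stochastic averaging} and \emph{perturbed Lyapunov
functions}~\cite{AriSri78,BlaPap78}. In this article we combine these methods with
lifting. For the forgetting factor $1-\kappa\mu$, and bounded noise satisfying
Assumption~\ref{ass:main} below, we show that the mean-square growth rate of the
loop is $\mu(\kappa_*-\kappa)+o(\mu)$ as $\mu\to0$. Here $\kappa_*$ is the Perron
eigenvalue of an explicit operator, made of a delay term and a fluctuation term.
It is positive for white noise, so that the algorithm of~\cite{NHY} is then
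unstable for all small step sizes, but it can be negative for tones.
For linearly filtered i.i.d.\ noise we give sharp bounds on the growth of
$\kappa_*$ with $N$. They show that the usual independence assumption can
overestimate the admissible effective step size by the factor $1.385\ldots$.

Section~\ref{sec:problem} describes the closed loop and states the problem.
Section~\ref{sec:critical} finds $\kappa_*$ and the residual noise, and then treats
the case of no forgetting. Section~\ref{sec:long} deals with long filters.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conc}
gives concluding remarks.

\subsection*{Notation}
\begin{description}
\item[$|\cdot|$, $\|\cdot\|$] the Euclidean norm; the operator norm or the norm of $L^2[0,h)$.
\item[$M^\top$, $M^*$, $\tr M$] the transpose, adjoint and trace of $M$.
\item[$g_n$] the lifting of a signal $g$, that is, $g_n(\theta)=g(nh+\theta)$, $\theta\in[0,h)$.
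\item[$\omega$, $\Omega$] frequency in radians per sample and in radians per second.
\item[$C$, $O(\cdot)$] constants are deterministic, and independent of the time $n$ and of
small $\mu$. In Sections~\ref{sec:long} and~\ref{sec:examples} and
Appendix~\ref{app:forms} they are independent of $N$.
\end{description}

\section{Problem Formulation}
\label{sec:problem}
Let $\dx$ be the sampled noise, $d$ the output of the primary path, and $F$ the
secondary path, which is driven through a zero-order hold and is known exactly.
Let $f$ be the response of $F$ to the unit pulse on $[0,h)$.
We assume throughout that $F$ is causal and exponentially stable in the sense that
\begin{equation}
 \|f_i\|\leq Cr^i,\quad i\geq0,\qquad\text{for some }0<r<1.
 \label{eq:f}
\end{equation}
This covers proper stable rational paths with or without a delay.
A discrete-time path corresponds to constant functions $f_i$.

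Put $\vx[n]:=[\dx[n],\ldots,\dx[n-N+1]]^\top$. The filter output is
$\vx[n]^\top\va[n]$, so the lifted error and the lifted regressor are
\begin{equation}
 e_n=d_n-\sum_{i\geq0}f_i\,\vx[n-i]^\top\va[n-i],\qquad
 \vu_n=\sum_{i\geq0}f_i\,\vx[n-i].
 \label{eq:plant}
\end{equation}
For a step size $\mu>0$ and a \emph{forgetting rate} $\kappa\geq0$, we consider
\begin{equation}
 \va[n+1]=\va[n]+\mu\vd[n],\qquad
 \vd[n+1]=(1-\kappa\mu)\vd[n]+\int_0^h\vu_ne_n\,\dd\theta,\qquad n\geq0.
 \label{eq:alg}
\end{equation}
The initial vectors are deterministic, and $\va[n]=\va[0]$ for $n<0$.
The algorithm of~\cite{NHY} is the case $\kappa=0$, $\vd[0]=\vc0$.
If $\kappa>0$, a constant gradient eventually moves $\va$ by $1/\kappa$ times that
gradient per sample. We thus call $1/\kappa$ the \emph{effective step size}.

The noise in~\cite{NHY} has finite energy. We first observe that the closed loop
need not converge in that setting, however small $\mu$ is.

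\begin{theorem}[Drift under decaying noise]
\label{thm:drift}
Let $\kappa=0$ and $\va[0]=\vd[0]=\vc0$. Suppose that $\dx$ is causal and decays
exponentially, $d\in L^2$, and $\sum_{n\geq0}\int_0^h\vu_nd_n\,\dd\theta\neq\vc0$.
Then $\va[n]/n$ has a nonzero limit for every $\mu>0$ outside a set with no finite
accumulation point.
\end{theorem}
{\bf Proof:}
Each $\vd[n]$ is a polynomial in $\mu$. Let $\mu$ range over a bounded complex
disk and put $D_n:=\max_{i\leq n}|\vd[i]|$. Then $|\va[i]|\leq CnD_n$ for $i\leq n$.
Since $\vu_n$ decays exponentially, there is $r_1<1$ with
$|\vd[n+1]-\vd[n]|\leq Cr_1^n(1+nD_n)$. Hence $D_n$ is bounded, and $\vd[n]$
converges uniformly on the disk. The limit $\vd_\infty(\mu)$ is entire, and
$\vd_\infty(0)\neq\vc0$ by hypothesis. Its zeros are therefore isolated.
Finally, $\va[n]/n\to\mu\vd_\infty(\mu)$.
\hfill$\square$

From now on the noise is persistent. Let $\xi[n]$, $n\in\Z$, be i.i.d.\ random
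elements, and let $\E_n$ be the conditional expectation given $\xi[m]$, $m<n$.
A sequence is \emph{predictable} if its $n$th term depends only on these
variables. A sequence of scalars, matrices or elements of $L^2[0,h)$ is
\emph{regular} if it is a finite sum of terms
\begin{equation}
 \e^{\jj\omega n}\,\psi(\xi[n],\xi[n-1],\ldots),\quad n\in\Z,
 \label{eq:regular}
\end{equation}
where $\psi$ is bounded and measurable, and changes by at most $Cr_1^m$, for some
$r_1<1$, when its arguments after the first $m$ are changed.
Tones of any frequency, exponentially stable filterings of bounded i.i.d.\ noise,
and their mixtures are examples. Regularity is preserved by sums, products, inner
products and causal convolutions with exponentially decaying sequences.
We use the following form of Gordin's martingale decomposition~\cite{Gor69}.

\begin{lemma}
\label{lem:gordin}
Let $Z$ be a real regular matrix sequence. Then the mean
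$\langle Z\rangle:=\lim_n\frac1n\sum_{m=0}^{n-1}\E Z[m]$ exists, and
\begin{equation}
 Z[n]=\langle Z\rangle+M_Z[n]+H_Z[n]-H_Z[n+1],
 \label{eq:gordin}
\end{equation}
where all terms are regular, $H_Z$ is predictable, $\langle H_Z\rangle=0$ and
$\E_nM_Z[n]=0$. Also, $\frac1n\sum_{m=0}^{n-1}Z[m]\to\langle Z\rangle$ almost surely.
If $Z$ is symmetric, so are $M_Z$ and $H_Z$.
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:gordin}.
\hfill$\square$

Define
\[
 \vc v_n:=\sum_{i\geq0}i\,f_i\,\vx[n-i],\qquad
 R[n]:=\int_0^h\vu_n\vu_n^\top\dd\theta,\qquad
 T[n]:=\int_0^h\vu_n\vc v_n^\top\dd\theta,
\]
and put $\Phi:=\langle R\rangle$, $\Theta:=\langle T\rangle$.
The rest of the article uses the following assumption.

\begin{assumption}
\label{ass:main}
The sequences $\{\dx[n]\}$ and $\{d_n\}$ are real and regular, and $\Phi>0$.
\end{assumption}

The Wiener solution, its error and its instantaneous gradient are then
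\[
 \va^\opt:=\Phi^{-1}\Bigl\langle\int_0^h\vu_nd_n\,\dd\theta\Bigr\rangle,\qquad
 e_n^\opt:=d_n-\vu_n^\top\va^\opt,\qquad
 \vb[n]:=\int_0^h\vu_ne^\opt_n\,\dd\theta.
\]
Note that $\langle\vb\rangle=\vc0$. The least mean error energy per period of a fixed
filter is $J^\opt:=\langle\|e_n^\opt\|^2\rangle$.
For $d=0$, let $\Psi[n]$ be the random $2N\times2N$ matrix that maps
$(\va[0],\sqrt\mu\,\vd[0])$ to $(\va[n],\sqrt\mu\,\vd[n])$.
We call the loop \emph{mean-square stable} if $\E\|\Psi[n]\|^2$ decays exponentially.

\begin{problem}
Find the critical forgetting rate above which the loop
\eqref{eq:plant}--\eqref{eq:alg} is mean-square stable for all small $\mu$, and find
the continuous-time error that then remains.
\end{problem}

\section{Critical Forgetting Rate}
\label{sec:critical}
We first derive an equation for the energy of the oscillations.
The stability boundary and the residual noise are both read from it.

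\subsection{Averaged Operator}
Put $W_n:=\sum_{m=0}^{n-1}(R[m]-\Phi)$ and $\vc w_n:=\sum_{m=0}^{n-1}\vb[m]$.
By \eqref{eq:gordin} and the orthogonality of martingale differences,
the following limits exist:
\begin{equation}
 \K(Q):=\lim_{n\to\infty}\frac{\E[W_nQW_n]}n=\langle M_RQM_R\rangle,\qquad
 \Sigma:=\lim_{n\to\infty}\frac{\E[\vc w_n\vc w_n^\top]}n=\langle M_bM_b^\top\rangle.
 \label{eq:K}
\end{equation}
Let $\Com$ be the space of real symmetric matrices that commute with $\Phi$.
For a matrix $M$, put $\Pi(M):=\sum_kP_kMP_k$, where $P_k$ are the orthogonal
projections onto the eigenspaces of $\Phi$. Define $\G:\Com\to\Com$ by
\begin{equation}
 \G(Q):=\Phi Q+\tfrac12\Pi(Q\Theta+\Theta^\top Q)+\tfrac12\Phi^{-1}\Pi(\K(Q)),
 \label{eq:G}
\end{equation}
and let
\[
 \kappa_*:=\max\{\re\lambda\mid\lambda\text{ is an eigenvalue of }\G\},\qquad
 \kappa_0:=\frac1N\tr(\Phi+\Theta).
\]
The three terms of \eqref{eq:G} come from the one-sample lag in \eqref{eq:alg}, the
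memory of the secondary path, and the fluctuation of the noise.
If $\Phi$ has simple eigenvalues $\lambda_k$ with unit eigenvectors $\vc\phi_k$,
then $\G$ is similar to the symmetric $N\times N$ matrix
\[
 \operatorname{diag}\bigl(\lambda_k+\vc\phi_k^\top\Theta\vc\phi_k\bigr)
 +\biggl[\lim_{n\to\infty}
 \frac{\E(\vc\phi_k^\top W_n\vc\phi_l)^2}{2n\sqrt{\lambda_k\lambda_l}}\biggr]_{k,l}.
\]

\begin{lemma}
\label{lem:perron}
The operator $\G$ has the following properties.
\begin{enumerate}
\item There are nonzero $Q_*,Y_*\geq0$ in $\Com$ with $\G(Q_*)=\kappa_*Q_*$ and
$\G^*(Y_*)=\kappa_*Y_*$, where the adjoint is taken for the trace inner product.
\item If $\lambda>\kappa_*$, then $(\lambda-\G)^{-1}(I)>0$.
\item If $\lambda<\kappa_*$ is not an eigenvalue of $\G$, then $(\G-\lambda)^{-1}(I)$ has a
positive eigenvalue.
\item For $G=\Phi^a$ with $a\in\Real$,
\begin{equation}
 \kappa_*\tr(\Phi G^2)\geq\tr\bigl(\Phi G^2(\Phi+\Theta)\bigr)+\tfrac12\tr\bigl(G\K(G)\bigr).
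 \label{eq:DV}
\end{equation}
In particular, $\kappa_*\geq\kappa_0$.
\end{enumerate}
\end{lemma}
{\bf Proof:}
The first two terms of \eqref{eq:G} equal $\Gamma^\top Q+Q\Gamma$ with
$\Gamma=\frac12(\Phi+\Pi(\Theta))$. They generate the semigroup
$Q\mapsto\e^{t\Gamma^\top}Q\e^{t\Gamma}$. The third term maps the cone
$\{Q\in\Com\mid Q\geq0\}$ into itself. By the Lie product formula, $\e^{t\G}$ preserves
this cone for $t\geq0$. The cone is self-dual, so $\e^{t\G^*}$ preserves it too.
When a matrix semigroup preserves a closed, pointed convex cone with interior,
the largest real part of the eigenvalues of its generator is an eigenvalue with an
eigenvector in the cone~\cite{SchVid70}. This gives (1).
The formula $(\lambda-\G)^{-1}(I)=\int_0^\infty\e^{-\lambda t}\e^{t\G}(I)\,\dd t$
gives (2). If $(\G-\lambda)(Q)=I$, then $(\kappa_*-\lambda)\tr(Y_*Q)=\tr Y_*>0$,
which gives (3).

For (4) we adapt the variational argument of Donsker and Varadhan~\cite{DonVar75}.
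Let $\lambda>\kappa_*$. By (2), there is $Q>0$ in $\Com$ with $\G(Q)\leq\lambda Q$.
Pairing with $\Phi G^2Q^{-1}>0$, we get
\[
 \lambda\tr(\Phi G^2)\geq\tr\bigl(\Phi G^2(\Phi+\Theta)\bigr)
 +\tfrac12\tr\bigl(G^2Q^{-1}\K(Q)\bigr).
\]
Choose an orthonormal basis in which $G=\operatorname{diag}(g_k)$ and
$Q=\operatorname{diag}(q_k)$. For symmetric $W$,
\[
 \tr(G^2Q^{-1}WQW)
 =\frac12\sum_{k,l}W_{kl}^2\Bigl(g_k^2\frac{q_l}{q_k}+g_l^2\frac{q_k}{q_l}\Bigr)
 \geq\sum_{k,l}W_{kl}^2g_kg_l=\tr(GWGW).
\]
Use this with $W=W_n$ and let $\lambda\downarrow\kappa_*$ to obtain \eqref{eq:DV}.
The last term of \eqref{eq:DV} is nonnegative, so $a=-1/2$ gives $\kappa_*\geq\kappa_0$.
\hfill$\square$

\subsection{Energy Equation}
Fix $\kappa\geq0$ and put
\[
 \eps:=\sqrt\mu,\quad \eps_n:=\eps+r^{n/2},\quad
 \cc[n]:=\va[n]-\va^\opt,\quad\vp[n]:=\eps\vd[n],\quad\vs[n]:=(\cc[n],\vp[n]).
\]
Let $\rho_n:=|\vs[n]|$ if $d=0$, and $\rho_n:=1+|\vs[n]|$ otherwise.
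The next lemma removes the memory of the secondary path.
In this subsection the constants do not depend on the initial state.

\begin{lemma}
\label{lem:reduce}
For small $\mu$ and all $n\geq0$, we have $|\vs[n+1]-\vs[n]|\leq C\eps\rho_n$ and
\begin{align}
 \cc[n+1]&=\cc[n]+\eps\vp[n],\label{eq:c}\\
 \vp[n+1]&=\vp[n]+\eps\bigl(\vb[n]-R[n]\cc[n]\bigr)+\mu\bigl(T[n]-\kappa I\bigr)\vp[n]
 +O(\mu\eps_n\rho_n),\label{eq:p}\\
 e_n&=e_n^\opt-\vu_n^\top\cc[n]+O(\eps\rho_n)\quad\text{in }L^2[0,h).\label{eq:e}
\end{align}
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:reduce}.
\hfill$\square$

On average and to first order, \eqref{eq:c}--\eqref{eq:p} is the oscillator
$\dot\cc=\vp$, $\dot\vp=-\Phi\cc$. For every $Q\in\Com$ it conserves the energy
\[
 V_Q(\cc,\vp):=\cc^\top\Phi Q\cc+\vp^\top Q\vp.
\]
Stability is thus decided at second order.

\begin{lemma}
\label{lem:energy}
Let $Q\in\Com$ and $Q':=\G(Q)-\kappa Q$. For small $\mu$ there is a predictable
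sequence $V[n]=V_Q(\vs[n])+O(\eps\rho_n^2)$ such that
\begin{equation}
 \E_nV[n+1]-V[n]=\mu V_{Q'}(\vs[n])+\mu\tr(\Sigma Q)+O(\mu\eps_n\rho_n^2).
 \label{eq:energy}
\end{equation}
\end{lemma}
{\bf Proof:}
The state $\vs[n]$ is predictable, and it is bounded for each fixed $n$.
We omit the argument $n$ where possible. Write $Y\simeq Y'$ if there is a predictable
$U[n]=O(\eps\rho_n^2)$ with
\begin{equation}
 \mu\E_n\bigl(Y[n]-Y'[n]\bigr)=\E_nU[n+1]-U[n]+O(\mu\eps_n\rho_n^2).
 \label{eq:equiv}
\end{equation}
This equivalence relation respects linear combinations. Let $g$ be a monomial in
$\vs$ of degree at most two. If $d=0$, then $\vb$, $M_b$ and $H_b$ vanish, and we
use only degree exactly two. In both cases $g(\vs[n])=O(\rho_n^2)$, and its increment
is $O(\eps\rho_n^2)$. We have two rules.

(a) If $Z$ is a regular scalar sequence, then $Zg(\vs)\simeq\langle Z\rangle g(\vs)$.
This follows from \eqref{eq:gordin} with $U=-\mu H_Zg(\vs)$.

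(b) We have $\vp^\top\nabla_{\cc}g-(\Phi\cc)^\top\nabla_{\vp}g\simeq0$.
Indeed, \eqref{eq:c}--\eqref{eq:p} with $U=\eps g(\vs)$ give
$\vp^\top\nabla_{\cc}g+(\vb-R\cc)^\top\nabla_{\vp}g\simeq0$, and (a) applies.

Use coordinates in which $\Phi=\operatorname{diag}(\lambda_k)$.
If $d\neq0$, rule (b) with $g=p_k$ gives $c_k\simeq0$.
With $g=c_kp_l$ and $g=c_lp_k$ it gives
$p_kp_l\simeq\lambda_lc_kc_l\simeq\lambda_kc_kc_l$.
Hence $c_kc_l\simeq p_kp_l\simeq0$ when $\lambda_k\neq\lambda_l$, and for constant
symmetric matrices $Q_1,Q_2$,
\begin{equation}
 \cc^\top Q_1\cc+\vp^\top Q_2\vp\simeq V_{Q_3}(\vs),\qquad
 Q_3=\tfrac12\Phi^{-1}\Pi(Q_1)+\tfrac12\Pi(Q_2).
 \label{eq:avg}
\end{equation}

Now put $\vq:=\vp-\eps H_R\cc+\eps H_b$, which is predictable.
Substituting \eqref{eq:gordin} into \eqref{eq:c}--\eqref{eq:p}, we obtain
\begin{align*}
 \cc[n+1]&=\cc+\eps\vq+\mu(H_R\cc-H_b),\\
 \vq[n+1]&=\vq-\eps\Phi\cc+\eps(M_b-M_R\cc)
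 +\mu\bigl(T-\kappa I-H_R[n+1]\bigr)\vp+O(\mu\eps_n\rho_n).
\end{align*}
Consider the conditional mean increment of $V_Q(\cc,\vq)$. Its terms of order $\eps$
vanish, because $Q\Phi=\Phi Q$ and $\E_n(M_b-M_R\cc)=\vc0$. In the terms of order $\mu$ we
may replace $\vq$ by $\vp$. The increment is therefore
$\mu\E_nY+O(\mu\eps_n\rho_n^2)$, where
\begin{multline*}
 Y=\vp^\top\Phi Q\vp+\cc^\top\Phi^2Q\cc+(M_b-M_R\cc)^\top Q(M_b-M_R\cc)\\
 +2\cc^\top\Phi Q(H_R\cc-H_b)+2\vp^\top Q\bigl(T-\kappa I-H_R[n+1]\bigr)\vp.
\end{multline*}
Rule (a) removes the terms containing $H_R$ or $H_b$, and rules (a) and (b) remove the
term linear in $\cc$. By \eqref{eq:K} and \eqref{eq:avg},
\begin{align*}
 Y&\simeq\cc^\top\bigl(\Phi^2Q+\K(Q)\bigr)\cc
 +\vp^\top\bigl(\Phi Q+Q\Theta+\Theta^\top Q-2\kappa Q\bigr)\vp+\tr(\Sigma Q)\\
 &\simeq V_{Q'}(\vs)+\tr(\Sigma Q).
\end{align*}
Take the sequence $U$ that realizes this equivalence, and put $V:=V_Q(\cc,\vq)-U$.
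\hfill$\square$

\subsection{Stability and Residual Noise}
We can now state the main result.

\begin{theorem}[Critical forgetting rate]
\label{thm:main}
Suppose Assumption~\ref{ass:main}, and fix $\kappa\geq0$ and $\eta>0$.
There are $C,\mu_0>0$ such that, for $0<\mu<\mu_0$ and all $n\geq0$,
\begin{equation}
 C^{-1}\e^{\mu(\kappa_*-\kappa-\eta)n}\leq\E\|\Psi[n]\|^2\leq C\e^{\mu(\kappa_*-\kappa+\eta)n}.
 \label{eq:main}
\end{equation}
Thus, for all small $\mu$, the loop is mean-square stable if $\kappa>\kappa_*$ and is not
if $\kappa<\kappa_*$. Moreover, almost surely,
\begin{equation}
 \liminf_{n\to\infty}\frac1n\log\|\Psi[n]\|^2\geq\mu(\kappa_0-\kappa)-C\mu^{3/2}.
 \label{eq:as}
\end{equation}
\end{theorem}
{\bf Proof:}
Let $d=0$, so that $\Sigma=0$ and $\rho_n=|\vs[n]|$.
Take $\lambda=\kappa_*+\eta$ and $Q=(\lambda-\G)^{-1}(I)>0$.
Then $Q'=(\lambda-\kappa)Q-I$, and \eqref{eq:energy} becomes
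\[
 \E_nV[n+1]=\bigl(1+\mu(\lambda-\kappa)\bigr)V[n]-\mu V_I(\vs[n])+O(\mu\eps_n|\vs[n]|^2).
\]
The form $V_I$ is positive definite. Hence there is $n_0$, independent of $\mu$, such that
\begin{equation}
 \E V[n+1]\leq\bigl(1+\mu(\lambda-\kappa)\bigr)\E V[n],\quad n\geq n_0,
 \label{eq:step}
\end{equation}
for small $\mu$. Also, $V[n]$ is comparable to $|\vs[n]|^2$, and $\Psi[n]=I+O(\eps)$ for
$n\leq n_0$. Applying this to each column of $\Psi[n]$ gives the upper bound.

Next, take $\lambda\in(\kappa_*-\eta,\kappa_*)$ that is not an eigenvalue of $\G$, and
let $Q=(\G-\lambda)^{-1}(I)$. Now $Q'=(\lambda-\kappa)Q+I$, so \eqref{eq:step} holds with
the inequality reversed, for a suitable $n_0$. By Lemma~\ref{lem:perron}(3) and
$Q\Phi=\Phi Q$, there is a unit vector $\cc_0$ with $\cc_0^\top\Phi Q\cc_0>0$.
Start from $\vs[0]=(\cc_0,\vc0)$. Then $V[n_0]\geq\frac12\cc_0^\top\Phi Q\cc_0$ for small $\mu$.
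Since $V[n]\leq C|\vs[n]|^2$, and
$1+\mu(\lambda-\kappa)\geq\e^{\mu(\kappa_*-\kappa-\eta)}$ for small $\mu$, the lower bound
follows.

Finally, $|\vs[n+1]|\geq(1-C\eps)|\vs[n]|$ shows that $\Psi[n]$ is invertible.
As \eqref{eq:p} holds uniformly in the initial state,
\[
 \Psi[n+1]\Psi[n]^{-1}=
 \begin{bmatrix}I&\eps I\\-\eps R[n]&I+\mu(T[n]-\kappa I)\end{bmatrix}+O(\mu\eps_n).
\]
The logarithm of the determinant of this matrix is
$\mu\tr(R[n]+T[n]-\kappa I)+O(\mu\eps_n)$. We sum over $n$, apply
Lemma~\ref{lem:gordin}, and use $\|\Psi[n]\|^{2N}\geq\det\Psi[n]$ to get \eqref{eq:as}.
\hfill$\square$

The same threshold governs the loop driven by the primary noise.

\begin{theorem}[Residual noise]
\label{thm:residual}
Suppose Assumption~\ref{ass:main}, fix $\kappa\geq0$, and let $\vd[0]=\vc0$.
The following hold for all small $\mu$.
\begin{enumerate}
\item If $\kappa>\kappa_*$, then for each fixed $\va[0]$ the sequence $\E|\va[n]|^2$ is
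bounded, and every limit point of $\frac1n\E\int_0^{nh}e(t)^2\dd t$ equals
\[
 J^\opt+\tfrac12\tr\bigl(\Sigma\,(\kappa-\G)^{-1}(I)\bigr)+O(\sqrt\mu).
\]
\item If $\kappa<\kappa_*$, then $\limsup_n\frac1n\log\E|\va[n]|^2>0$ for every $\va[0]$
outside a proper, possibly empty, affine subspace of $\Real^N$.
\end{enumerate}
\end{theorem}
{\bf Proof:}
(1) Take $Q=(\kappa-\G)^{-1}(I)>0$, so that $Q'=-I$. For small $\mu$ we have
$C^{-1}|\vs[n]|^2-C\leq V[n]\leq C|\vs[n]|^2+C$. Then \eqref{eq:energy} gives
$\E V[n+1]\leq(1-\gamma\mu)\E V[n]+C\mu$ for $n\geq n_0$, with $\gamma>0$ and $n_0$
independent of $\mu$. Hence $\E\rho_n^2$ is bounded uniformly in $n$ and $\mu$.
Take expectations in \eqref{eq:energy} and average over $n$. The left side telescopes, so
the time averages of $\E V_I(\vs[n])$ have limit points $\tr(\Sigma Q)+O(\eps)$.
In the same way, by \eqref{eq:equiv}, the time averages of the expectations of equivalent
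sequences differ asymptotically by $O(\eps)$. The claim follows because \eqref{eq:e},
rule (a) and \eqref{eq:avg} give
\[
 \|e_n\|^2\simeq\|e_n^\opt\|^2-2\vb^\top\cc+\cc^\top R\cc
 \simeq J^\opt+\cc^\top\Phi\cc\simeq J^\opt+\tfrac12V_I(\vs).
\]

(2) The solution is affine in $\va[0]$. So the initial vectors for which the upper limit
is nonpositive form an affine subspace or the empty set. Suppose that they fill $\Real^N$.
Taking differences and using $\mu\vd[n]=\va[n+1]-\va[n]$, we find that no solution with
$d=0$ and $\vd[0]=\vc0$ grows exponentially in mean square. The solution starting at
$(\cc_0,\vc0)$ in the preceding proof, with $\eta<\kappa_*-\kappa$, contradicts this.
\hfill$\square$

\subsection{Algorithm without Forgetting}
For the algorithm of~\cite{NHY} we need the sign of $\kappa_*$. Put
\[
 \hat f_\omega:=\sum_{i\geq0}f_i\e^{-\jj\omega i},\quad
 \tilde f_\omega:=\sum_{i\geq0}i\,f_i\e^{-\jj\omega i},\quad
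 A(\omega):=\|\hat f_\omega\|^2,\quad
 B(\omega):=\int_0^h\overline{\hat f_\omega}\,\tilde f_\omega\,\dd\theta.
\]
Where $A\neq0$, define the \emph{sampled-data group delay} $\tau:=\re B/A$.
Where $A=0$ we have $B=0$, and we put $\tau:=0$. For a discrete-time path, $\tau$ is the
ordinary group delay in samples. Let $\sigma$ be the spectral measure of the noise, defined by
$\langle\dx[n]\dx[n-k]\rangle=\int\e^{\jj\omega k}\dd\sigma(\omega)$, and let
$\vz=\vz_\omega:=[1,\e^{\jj\omega},\ldots,\e^{\jj(N-1)\omega}]^\top$.
Expanding $R[n]$ and $T[n]$ gives
\begin{equation}
 \Phi=\int A\,\vz\vz^*\dd\sigma,\qquad
 \Theta=\int B\,\vz\vz^*\dd\sigma,\qquad
 \kappa_0=\int(1+\tau)A\,\dd\sigma.
 \label{eq:spectral}
\end{equation}

\begin{theorem}[Stability without forgetting]
\label{thm:zero}
Suppose Assumption~\ref{ass:main}, and let $\kappa=0$.
In each of the following cases $\kappa_*\geq\kappa_0>0$, so that for all small $\mu$ the
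norm of $\Psi[n]$ grows exponentially, almost surely and in mean square:
\begin{enumerate}
\item $\dx$ is white, that is, $\dd\sigma=\sigma_x^2\,\dd\omega/2\pi$;
\item $F$ is a delay times a proper stable rational function, and its group delay
$t_F(\Omega):=-\frac{\dd}{\dd\Omega}\arg F(\jj\Omega)$ is nonnegative wherever
$F(\jj\Omega)\neq0$, as is the case when $F$ has no finite zeros;
\item $\dx$ is a finite sum of deterministic tones, and $\tau>-1$ at their frequencies.
\end{enumerate}
In contrast, if $\dx$ is a finite sum of deterministic tones and $\tau<-1$ at their
frequencies, then $\kappa_*<0$, and $\Psi[n]$ decays exponentially for all small $\mu$.
\end{theorem}
{\bf Proof:}
By Theorem~\ref{thm:main}, it suffices to find the signs.
In case (1), Parseval's identity gives $\kappa_0=\sigma_x^2\sum_i(1+i)\|f_i\|^2>0$.
Case (3) is immediate from \eqref{eq:spectral} and $\Phi>0$.

For case (2), let $F_0(\Omega)=F(\jj\Omega)(1-\e^{-\jj\Omega h})/(\jj\Omega)$ be the Fourier
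transform of $f$, and let $\Omega_k=(\omega+2\pi k)/h$. The functions
$\e^{\jj\Omega_k\theta}$, $k\in\Z$, form an orthogonal basis of $L^2[0,h)$. The integrals
of $\hat f_\omega$ and of $h\tilde f_\omega+\theta\hat f_\omega$ against
$\e^{-\jj\Omega_k\theta}$ are $F_0(\Omega_k)$ and $\jj F_0'(\Omega_k)$.
Parseval's identity gives $A(\omega)=\frac1h\sum_k|F_0(\Omega_k)|^2$ and
\begin{equation}
 h\re B(\omega)+\int_0^h\theta|\hat f_\omega|^2\dd\theta
 =\frac1h\sum_{k\in\Z}|F_0(\Omega_k)|^2\Bigl(t_F(\Omega_k)+\frac h2\Bigr).
 \label{eq:alias}
\end{equation}
The integral is at most $hA$, and the right side is at least $hA/2$.
Thus $\tau\geq-1/2$, and $\kappa_0>0$ by \eqref{eq:spectral}.

For the last claim, $R[n]-\Phi$ is a finite sum of nonconstant complex exponentials.
So $W_n$ is bounded and $\K=0$. Then
$\G(I)=\Pi\bigl(\int(1+\tau)A\,\vz\vz^*\dd\sigma\bigr)\leq-\gamma\Phi$ for some $\gamma>0$.
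Hence $\kappa_*\tr Y_*=\tr(Y_*\G(I))<0$.
\hfill$\square$

\section{Long Filters}
\label{sec:long}
We next study how $\kappa_*$ depends on the number of taps for broadband noise. Let
\begin{equation}
 \dx[n]=\sum_{i\geq0}a_i\nu[n-i],
 \label{eq:linear}
\end{equation}
where $a_i$ decays exponentially, and $\nu[n]$ is a fixed bounded function of $\xi[n]$
with mean $0$ and variance $1$. Put
\[
 S(\omega):=A(\omega)\Bigl|\sum_{i\geq0}a_i\e^{-\jj\omega i}\Bigr|^2,\qquad
 S_0:=\max\{S(0),S(\pi)\}.
\]
This is the power version of the aliased spectrum of \cite[Lemma~5]{NHY}.
It is even and real-analytic, and we suppose that it is not identically zero.
Below, an integral without a differential is taken over $[-\pi,\pi]$ with respect to
$\dd\omega/2\pi$. By \eqref{eq:spectral}, $\Phi=\int S\vz\vz^*>0$ for every $N$, and
$\|\Phi\|$ and $\|\Theta\|$ are bounded uniformly in $N$.

For a weight $\varphi\geq0$ and a real symmetric matrix $Q$, define
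\[
 \B_\varphi(Q):=\int\varphi\,\bigl(|\vz^*Q\vz|^2+|\vz^\top Q\vz|^2\bigr).
\]
The next lemma is a lifted form of Bartlett's formula for sample
covariances~\cite[Ch.~7]{BroDav}.

\begin{lemma}
\label{lem:bartlett}
For the noise \eqref{eq:linear} and every real symmetric $Q$,
\[
 \tr\bigl(Q\K(Q)\bigr)=\B_{S^2}(Q)+(\E\nu^4-3)\tr(Q\Phi Q\Phi).
\]
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:bartlett}.
\hfill$\square$

The two terms of $\B_\varphi$ measure the Toeplitz and Hankel parts of $Q$.
To leading order they reinforce each other only at the frequencies $0$ and $\pi$.
To quantify this, let $w=0.2784\ldots$ be the unique positive root of $w+\log w=-1$, and put
\[
 \Lambda:=\frac1{1-w}=1.3859\ldots,\qquad\text{so that}\quad
 \log\frac\Lambda{\Lambda-1}=2-\frac1\Lambda.
\]

\begin{lemma}
\label{lem:forms}
Let $Q$ range over the real symmetric $N\times N$ matrices with $\tr Q^2=1$.
As $N\to\infty$, the following hold.
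\begin{enumerate}
\item The number $\Lambda_N:=\max_Q\B_1(Q)$ equals $\Lambda N+O(1)$.
\item If $\varphi$ is continuous and $0\leq\varphi(\omega)\leq C\sin^2\omega$, then
$\max_Q\B_\varphi(Q)\leq N\|\varphi\|_\infty+O(\log N)$.
\end{enumerate}
\end{lemma}
{\bf Proof:} See Appendix~\ref{app:forms}.
\hfill$\square$

\begin{theorem}[Critical rate of long filters]
\label{thm:long}
For a fixed secondary path satisfying \eqref{eq:f} and a fixed noise \eqref{eq:linear}
with $S\not\equiv0$,
\[
 \|S\|_\infty\leq\liminf_{N\to\infty}\frac{2\kappa_*}N
 \leq\limsup_{N\to\infty}\frac{2\kappa_*}N
 \leq\|S\|_\infty+(\Lambda-1)S_0\leq\Lambda\|S\|_\infty.
\]
In particular, $2\kappa_*/N\to\|S\|_\infty$ if $S(0)=S(\pi)=0$.
\end{theorem}
{\bf Proof:}
Fix an integer $a\geq1$. By \eqref{eq:DV} and Lemma~\ref{lem:bartlett},
\[
 2\kappa_*\geq\frac{\int S^2(\vz^*\Phi^a\vz)^2}{\tr\Phi^{2a+1}}-O(1).
\]
Jensen's inequality gives $\vz^*\Phi^a\vz\geq N(\vz^*\Phi\vz/N)^a$. The function
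$\vz^*\Phi\vz/N$ is a Fej\'er mean of $S$, so it tends to $S$ uniformly.
By Szeg\H{o}'s theorem~\cite{GreSze}, $\frac1N\tr\Phi^{2a+1}\to\int S^{2a+1}$. Hence
$\liminf2\kappa_*/N\geq\int S^{2a+2}/\int S^{2a+1}$, which tends to $\|S\|_\infty$ as
$a\to\infty$.

For the upper bound, scale $Q_*$ so that $\tr(\Phi Q_*^2)=1$.
Pairing $\G(Q_*)=\kappa_*Q_*$ with $\Phi Q_*$ and using Lemma~\ref{lem:bartlett}, we get
\begin{equation}
 2\kappa_*=2\tr\bigl(\Phi Q_*^2(\Phi+\Theta)\bigr)+\tr\bigl(Q_*\K(Q_*)\bigr)
 =\B_{S^2}(Q_*)+O(1).
 \label{eq:rayleigh}
\end{equation}
The Fourier coefficients of $S$ decay exponentially. So the $k$th entry of
$(S(\omega)I-\Phi)\vz$ is $O(r_1^k+r_1^{N-k})$ for some $r_1<1$, and this vector has norm
$O(1)$ uniformly in $\omega$. Put $\vc\zeta:=(\sqrt S\,I-\Phi^{1/2})\vz$.
The inequality $(\sqrt x-\sqrt y)^2\leq|x-y|$, applied in an eigenbasis of $\Phi$, and the
Cauchy--Schwarz inequality give
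\[
 |\vc\zeta|^2\leq|\vz|\,|(SI-\Phi)\vz|=O(\sqrt N).
\]
We have
$S\,\vz^*Q_*\vz=\sqrt S\,\vz^*Q_*\Phi^{1/2}\vz+\sqrt S\,\vz^*Q_*\vc\zeta$, and likewise with
$\vz^\top$ in place of $\vz^*$. Since $\int S|Q_*\vz|^2=\tr(\Phi Q_*^2)=1$, Minkowski's
inequality gives
\begin{equation}
 \B_{S^2}(Q_*)^{1/2}\leq\B_S(Q_*\Phi^{1/2})^{1/2}+O(N^{1/4}).
 \label{eq:mink}
\end{equation}
The matrix $Q=Q_*\Phi^{1/2}$ is symmetric, and $\tr Q^2=1$.
Let $\varphi:=\max\{S-S_0,0\}$. As $S'(0)=S'(\pi)=0$, we have $\varphi\leq C\sin^2\omega$.
By Lemma~\ref{lem:forms},
\[
 \B_S(Q)\leq S_0\B_1(Q)+\B_\varphi(Q)
 \leq N\bigl(\Lambda S_0+\|S\|_\infty-S_0\bigr)+O(\log N).
\]
With \eqref{eq:rayleigh} and \eqref{eq:mink}, this completes the proof.
\hfill$\square$

Steepest descent with known statistics converges for step sizes below
$2/\|S\|_\infty$; see \cite[Theorem~6]{NHY}. Theorem~\ref{thm:long} shows that the same peak
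controls the closed loop. The critical effective step size $1/\kappa_*$ is smaller than
$2/\|S\|_\infty$ by a factor that lies asymptotically between $N$ and $\Lambda N$.

\section{Examples}
\label{sec:examples}
Our first example shows that the factor $\Lambda N$ is attained.
Consider an ideal duct $F(s)=\e^{-\Delta hs}$ with an integer $\Delta\geq0$, and the
white noise $\dx=\sigma_x\nu$. Then $S\equiv h\sigma_x^2$, $\Phi=SI$ and $\Theta=\Delta SI$.
The space $\Com$ consists of all symmetric matrices, and $\G$ is self-adjoint.
By Lemmas~\ref{lem:bartlett} and~\ref{lem:forms},
\[
 \kappa_*=\frac S2\bigl(\Lambda_N+2\Delta+\E\nu^4-1\bigr),\qquad
 \lim_{N\to\infty}\frac{NS}{\kappa_*}=\frac2\Lambda=1.4430\ldots.
\]
If the vectors $\vx[n]$ were treated as independent in $n$, then $\K(Q)$ would be replaced by
$\E[(R[0]-\Phi)Q(R[0]-\Phi)]$. This operator maps $I$ to $S^2(N+\E\nu^4-2)I$, so the
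predicted limit would be $2$. Thus the independence assumption overestimates the
admissible effective step size of a long filter by about $39\%$.

Our second example shows that the algorithm without forgetting can be stable.
At $\omega=0$ we have $\hat f_0\equiv F(0)$, and $F_0(\Omega_k)=0$ for $k\neq0$.
If $F(0)\neq0$, the identity \eqref{eq:alias} gives $h\tau(0)=t_F(0)=-F'(0)/F(0)$. Take
\[
 h=1,\qquad N=2,\qquad F(s)=\frac{s+1/4}{(s+1)^2}.
\]
Then $\tau(0)=-2$, and $\tau<-1$ near $\omega=0$.
By Theorem~\ref{thm:zero}, for each tone of sufficiently low positive frequency, the
loop of~\cite{NHY} is exponentially stable for all small $\mu$.
The same loop, driven by bounded i.i.d.\ noise of zero mean, is exponentially unstable
for all small $\mu$.

\section{Conclusion}
\label{sec:conc}
We have found how fast the sampled-data filtered-$x$ algorithm must forget its past
gradients, for regular noise and small step sizes. The critical rate is the Perron
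eigenvalue of the operator \eqref{eq:G}, whose resolvent gives the residual noise.
Forgetting is needed for white noise and for paths of nonnegative group delay, while
a sufficiently negative group delay can replace it for tones.

The results concern bounded noise, an exact model of the secondary path, and the exact
integral in \eqref{eq:alg}. They do not cover the fast-sampling approximation
of~\cite{NHY} or decide the case $\kappa=\kappa_*$. The bound $\mu_0$ may depend on $N$, so
Theorem~\ref{thm:long} describes the limit $\mu\to0$ followed by $N\to\infty$.

\appendix
\section{Proof of Lemma \ref{lem:gordin}}
\label{app:gordin}
It suffices to treat one term $Z$ of the form \eqref{eq:regular}, and then to add the terms
and take real parts. Put
\[
 H_1[n]:=\sum_{m\geq n}\bigl(\E_nZ[m]-\E Z[m]\bigr).
\]
The $m$th summand is $O(r_1^{m-n})$. It changes by $O(r_1^{m-n+k})$ when
$\xi[n-k],\xi[n-k-1],\ldots$ are changed. So $H_1$ is predictable with zero expectation, and
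$\{H_1[n]\}$ and $\{H_1[n+1]\}$ are regular. Moreover,
\[
 H_1[n]-\E_nH_1[n+1]=\E_nZ[n]-\E Z[n].
\]
If $\e^{\jj\omega}=1$, then $\E Z[n]=\langle Z\rangle$, and we put $H_Z:=H_1$.
Otherwise $\langle Z\rangle=0$, and we put
$H_Z[n]:=H_1[n]+\E Z[n]/(1-\e^{\jj\omega})$. In both cases $\langle H_Z\rangle=0$, and the
sequence $M_Z$ defined by \eqref{eq:gordin} satisfies $\E_nM_Z[n]=0$.
For symmetric $Z$ we take symmetric parts. The almost sure limit follows from the strong
law for bounded martingale differences.

\section{Proof of Lemma \ref{lem:reduce}}
\label{app:reduce}
Equation \eqref{eq:c} is immediate. By \eqref{eq:plant} and \eqref{eq:alg},
\begin{align}
 e_n&=e^\opt_n-\sum_{i\geq0}f_i\,\vx[n-i]^\top\cc[n-i],\label{eq:exacte}\\
 \vp[n+1]&=(1-\kappa\mu)\vp[n]+\eps\vb[n]-\eps\sum_{i\geq0}G_i[n]\cc[n-i],\label{eq:exactp}
\end{align}
where $G_i[n]:=\bigl(\int_0^h\vu_nf_i\,\dd\theta\bigr)\vx[n-i]^\top$. These matrices satisfy
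\[
 \|G_i[n]\|\leq C_0r^i,\qquad\sum_iG_i[n]=R[n],\qquad\sum_iiG_i[n]=T[n].
\]
Put $C_1:=1+\kappa+\sup|\vb|+C_0/(1-\sqrt r)$, and take $\eps\leq1$ with
$1-C_1\eps\geq\sqrt r$. Set $\rho_m:=\rho_0$ for $m<0$.
We show by induction that $|\vs[n+1]-\vs[n]|\leq C_1\eps\rho_n$.
If this holds at all times before $n$, then $\rho_{m+1}\geq\sqrt r\rho_m$ for $m<n$, and so
\[
 |\cc[n-i]|\leq\rho_{n-i}\leq r^{-i/2}\rho_n,\quad i\geq0.
\]
Inserting this in \eqref{eq:exactp} and using \eqref{eq:c} proves the bound at time $n$.
Here we recall that $\vb=\vc0$ if $d=0$, and $\rho_n\geq1$ otherwise.

It follows that $|\vp[n-k]-\vp[n]|\leq C_1\eps kr^{-k/2}\rho_n$ for $0\leq k\leq n$.
Since $\cc[n]-\cc[n-i]=\eps\sum_{k=1}^{\min\{i,n\}}\vp[n-k]$, we obtain
\[
 \bigl|\cc[n-i]-\cc[n]+\eps i\vp[n]\bigr|
 \leq\bigl(C_1\mu i^2r^{-i/2}+\eps\max\{i-n,0\}\bigr)\rho_n.
\]
Substitute this in \eqref{eq:exactp} and \eqref{eq:exacte}.
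As $\sum_ii^2r^{i/2}<\infty$ and $\sum_{i>n}(i-n)r^i=O(r^n)$, we get \eqref{eq:p} and
\eqref{eq:e}.

\section{Proof of Lemma \ref{lem:bartlett}}
\label{app:bartlett}
Here $N$ is fixed. Let $g_i:=\sum_{k=0}^ia_kf_{i-k}$, with $g_i=0$ for $i<0$.
The $k$th entry of $\vu_m$ is $\sum_ig_{i-k}\nu[m-i]$, and
$\sum_i\int_0^hg_ig_{i+k}\,\dd\theta=\int S\cos k\omega$.
Expand $R[m]$ in the products $\nu[m-l]\nu[m-l-i]$, $l,i\geq0$.
The coefficients decay exponentially in $l$ and $i$. Their sum over $l$ is $\Phi$ for $i=0$,
and for $i\geq1$ it is
\[
 \Gamma_i:=2\int S\,\Xi_\omega\cos i\omega,\qquad\Xi_\omega:=\re(\vz\vz^*).
\]
In a sum over $m=0,\ldots,n-1$, shifting a product by $l$ samples changes the sum by $O(l)$.
Hence
\[
 W_n=\sum_{m=0}^{n-1}\Bigl((\nu[m]^2-1)\Phi+\sum_{i\geq1}\nu[m]\nu[m-i]\,\Gamma_i\Bigr)+O(1).
\]
The scalar factors have mean zero and are mutually uncorrelated. Applying Parseval's
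identity to the even function $S\,\Xi_\omega$, we get
\[
 \K(Q)=(\E\nu^4-1)\Phi Q\Phi+\sum_{i\geq1}\Gamma_iQ\Gamma_i
 =(\E\nu^4-3)\Phi Q\Phi+2\int S^2\,\Xi_\omega Q\,\Xi_\omega.
\]
The lemma follows from $2\tr(Q\,\Xi_\omega Q\,\Xi_\omega)=|\vz^*Q\vz|^2+|\vz^\top Q\vz|^2$.

\section{Proof of Lemma \ref{lem:forms}}
\label{app:forms}
(1) Index matrices from $0$ to $N-1$. By Parseval's identity,
$\B_1(Q)=\tr(Q\LL(Q))$, where
\[
 \LL(Q)_{kl}:=\sum_{k'-l'=k-l}Q_{k'l'}+\sum_{k'+l'=k+l}Q_{k'l'}.
\]
On $\Real^{N\times N}$, the operator $\LL$ is symmetric and has nonnegative entries.
We construct a positive approximate eigenvector. For $0\leq x\leq1$, put
\[
 \ell(x):=\log\frac{\Lambda-1+x}{\Lambda-x},\qquad
 \chi(x):=2\Lambda-1+(\Lambda-x)\ell(x),
\]
and let
\[
 y(x):=\chi'(x)=\frac{2\Lambda-1}{\Lambda-1+x}-\ell(x).
\]
The definition of $\Lambda$ gives $\chi(0)=0$. From $\ell(1-x)=-\ell(x)$ we get
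$(\Lambda-1+x)y(x)=\chi(1-x)$, that is,
\begin{equation}
 (1-x)y(x)+\int_0^{1-x}y(x')\,\dd x'=\Lambda y(x).
 \label{eq:eigen}
\end{equation}
The function $y$ is smooth and strictly decreasing, and $y(1)=0$.
Define the symmetric matrix
\[
 Q^0_{kl}:=y\bigl(|k-l|/N\bigr)+y\bigl(|k+l-N+1|/N\bigr).
\]
The two arguments add up to less than $1$, so $Q^0_{kl}\geq y(1/2)>0$.
A diagonal with $|k-l|=Nx$ has $N(1-x)$ entries. Along it, $k+l-N+1$ runs in steps of $2$
between $\pm(N(1-x)-1)$. By a Riemann sum and \eqref{eq:eigen}, the sum of $Q^0$ along this
diagonal is $N\Lambda y(x)+O(1)$. The same holds along an antidiagonal with $|k+l-N+1|=Nx$.
Thus $\LL(Q^0)_{kl}=(\Lambda N+O(1))Q^0_{kl}$ uniformly in $k,l$.
The spectral radius of a nonnegative matrix is at most the largest such ratio for a
positive vector. Hence $\Lambda_N\leq\Lambda N+O(1)$. The Rayleigh quotient of $Q^0$ gives the
reverse inequality.

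(2) Define operators from the complex $N\times N$ matrices, with the Frobenius norm, to
$L^2(\dd\omega/2\pi)$ by $\mathcal A_1Q:=\sqrt\varphi\,\vz^*Q\vz$ and
$\mathcal A_2Q:=\sqrt\varphi\,\vz^\top Q\vz$.
Every diagonal and antidiagonal has at most $N$ entries, so
$\|\mathcal A_i\|^2\leq N\|\varphi\|_\infty$.
The operator $\mathcal A_1^*\mathcal A_1+\mathcal A_2^*\mathcal A_2$ has the same norm as the
block operator $[\mathcal A_i\mathcal A_k^*]_{i,k=1,2}$. Therefore
\[
 \B_\varphi(Q)\leq N\|\varphi\|_\infty+\|\mathcal A_1\mathcal A_2^*\|.
\]
Let $D_N(x):=|\sum_{k=0}^{N-1}\e^{\jj kx}|\leq\min\{N,|\sin(x/2)|^{-1}\}$.
The integral kernel of $\mathcal A_1\mathcal A_2^*$ has modulus
\[
 \sqrt{\varphi(\omega)\varphi(\omega')}\,D_N(\omega+\omega')D_N(\omega-\omega')
 \leq C\bigl(D_N(\omega+\omega')+D_N(\omega-\omega')\bigr),
\]
because $|\sin\omega|\leq|\sin\frac{\omega+\omega'}2|+|\sin\frac{\omega-\omega'}2|$.
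Since $\int D_N=O(\log N)$, Schur's test gives $\|\mathcal A_1\mathcal A_2^*\|=O(\log N)$.

\end{document}
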